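# Compression Noise Can Blind Sharpness Aware Minimization: An Exact Threshold for Spiked Quadratics and an Example of a Sharpness Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpness Aware Minimization (SAM) has been proposed as a remedy for the sharp minima observed in federated learning with compressed updates, and recent methods try to estimate its global perturbation more accurately. We show that even the exact perturbation can fail. We consider full participation, one full-batch step per round, and a strongly convex quadratic loss with few eigenvalues above half of the largest. The compression noise is unbiased, is spread over many independent coordinates, and has nearly constant covariance. For an explicit noise index $\Theta$, we prove that from every initialization the long-run squared alignment of the perturbation with the sharp directions is at most $\max\{1-\Theta,0\}$, up to a quantified error. When there is one sharp direction, this bound is attained over long finite horizons from an open set of initializations. We then construct a smooth nonconvex loss on which, for a small perturbation radius, the threshold is a floor on sharpness. Suitably initialized above the floor, SAM descends toward it. Initialized near a minimizer below the floor, SAM is slowed by a factor that can be of the order of the dimension.

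## I. Introduction

Federated learning (FL) trains one model on data held by many clients [1]. Because communication is expensive, clients often quantize their updates [2]. For unbiased quantizers, the resulting algorithms still reach stationary points at the usual order in the number of rounds [3].

Stationarity does not determine which minimizer is reached. Gu, Jin, Zhang and Dai [4] observed that compression and data heterogeneity raise the top Hessian eigenvalue of the trained model. Their remedy is SAM [5], which evaluates gradients after the perturbation $\rho\nabla F(w)/\|\nabla F(w)\|$. Clients do not know the global gradient $\nabla F$, so their algorithm, FedSynSAM, estimates it with synthetic data. Its guarantee improves as the angle $\theta$ between the estimated and true perturbations decreases. We ask what this approach achieves in its ideal limit, $\theta=0$.

Without compression, the exact perturbation is a good target. On a quadratic, SAM typically settles into an oscillation along the top Hessian eigenvector. Near a family of minimizers, that oscillation produces descent on the top eigenvalue [6], [7]. With heterogeneous clients, however, the local gradients do not vanish at a global minimizer, and neither does the quantization noise. The noise displaces the model in many flat directions, and the exact gradient reflects those displacements.

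We determine when they overwhelm the oscillation. All results concern full participation and one full-batch step per round. Our contributions are as follows.

- **A limit that holds from every initialization.** Consider a strongly convex quadratic with few large eigenvalues, under well-spread noise of nearly constant covariance. The average squared alignment with the sharp directions is at most $(1-\Theta)_+$ plus a small error (Theorem 1). We verify the noise conditions for dithered quantization and, for many clients with evenly spread heterogeneity, for the stochastic quantizer used in [4].
- **Tightness.** With one large eigenvalue and $\Theta<1$, a locally attracting state has alignment $1-\Theta$ over long finite horizons (Theorem 2). Hence neither the threshold nor the leading term of the bound can be improved.
- **A sharpness floor.** On an explicit smooth loss, with a small radius and a suitable initialization, compression multiplies the speed of sharpness descent by $(1-\Theta)_+$ (Theorem 3). The descent stalls where $\Theta=1$.

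## II. Related Work

**Compression and SAM in FL.** FedSAM [8] perturbs with local gradients. FedLESAM [9] uses the previous global update, and FedSynSAM [4] uses distilled data. The convergence bounds of [4] depend on the quality of the perturbation through $2\sigma_g^2+4L^2\rho^2(1-\cos\theta)$. They control the gradient norm and do not address the sharpness that is reached.

**Dynamics of SAM.** The closest work is by Bartlett, Long and Bousquet [6]. They identify the noiseless two-cycle on quadratics and the drift it induces on the top eigenvalue. Our formulas reduce to theirs at $\Theta=0$. Wen, Ma and Li [7] derive limiting flows that decrease the top eigenvalue for full-batch SAM and the Hessian trace for batch size one.

Compagnoni et al. [10] model stochastic SAM by differential equations. Luo et al. [11] observe weak alignment in practice and add the top eigenvector to the perturbation explicitly. Rossi et al. [12] argue that mini-batch noise dominates the perturbation near stationary points. In our setting the perturbation is computed without error, and noise enters only through the update. To our knowledge, no exact alignment threshold was known for this setting.

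**Condensation.** For small step sizes, our alignment formula has the form of the condensate fraction in spherical models of statistical mechanics [13], [14]. Those are equilibrium calculations, whereas we analyze the discrete iteration and assume no Gibbs law. Competition between noise and an eigenvector also appears in the noisy power method [15]. Our proofs use two standard ideas: coupling processes through the same noise, and summing dissipation inequalities over subsystems [16].

## III. Preliminaries

### A. Federated Learning with Quantized Updates

There are $N$ clients with losses
$$F_i(w)=F(w)+\langle\zeta_i,w\rangle,\qquad \sum_i\zeta_i=0,\qquad \sigma_g^2=\frac1N\sum_i\|\zeta_i\|^2 .$$
Quadratic clients whose gradient dissimilarity is bounded on all of $\mathbb R^d$ have this form, up to constants. We consider two unbiased quantizers $Q$. For an input $g$, both use the grid width $\Delta=\|g\|/a$, where $a\ge1$ is the number of levels. Their randomness is independent across coordinates, clients and rounds.

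**Stochastic quantization [2].** Each coordinate is rounded without bias to an adjacent multiple of $\Delta$. The error in coordinate $l$ has variance $\Delta^2\psi(|g_l|/\Delta)$, where $\psi(s)=\{s\}(1-\{s\})$ and $\{s\}$ is the fractional part of $s$.

**Dithered quantization [17].** A shared uniform dither is added before rounding and subtracted by the server. Given $g$, the coordinate errors are independent and uniform on $[-\Delta/2,\Delta/2]$.

### B. SAM with the Exact Global Perturbation

We study
$$w^{t+1}=w^t-\frac\eta N\sum_{i=1}^NQ\big(\nabla F_i(w^t+\rho u^t)\big),\qquad u^t=\frac{\nabla F(w^t)}{\|\nabla F(w^t)\|}.$$
This is FedSynSAM with full participation and one full-batch local step, when the perturbation uses only the synthetic data and these data reproduce $\nabla F$ exactly. Define the scaled noise $n^t$ and scaled gradient norm $r_t$ by
$$w^{t+1}=w^t-\eta\nabla F(w^t+\rho u^t)-\eta\rho\,n^t,\qquad r_t=\frac{\|\nabla F(w^t)\|}{\eta\rho}.\tag{1}$$

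Our basic model is $F(w)=\frac12w^\top Hw$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$ and orthonormal eigenvectors $v_j$. At a zero gradient we set $u^t=v_1$. The subscript $j$ refers to the eigenbasis, and $l$ to the basis in which $Q$ acts. We write $\nu_j^t=\langle v_j,n^t\rangle$.

The *sharp* indices are $\mathcal O=\{j:\lambda_j>\lambda_1/2\}$, and $k=|\mathcal O|$. The remaining indices form the *bulk* $\mathcal B$. The *alignment* is
$$p_t=\sum_{j\in\mathcal O}(u_j^t)^2 .$$
It equals one on the noiseless two-cycle. For a uniformly random direction, its mean is $k/d$.

## IV. Proposed Threshold and Construction

### A. Rethinking the Exact Perturbation

Put $x^t=Hw^t/(\eta\rho)=r_tu^t$, $m_j=1-\eta\lambda_j$ and $b_j=\lambda_j^2$. Then (1) becomes
$$x_j^{t+1}=(m_jr_t-b_j)u_j^t-\lambda_j\nu_j^t.\tag{2}$$
Define
$$R(s)=\frac{s^2}{2-\eta s},\qquad R_j=R(\lambda_j),\qquad h_j(r)=r^2-(m_jr-b_j)^2.$$

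The following heuristic motivates our definitions and is not used in the proofs. Suppose that $r_t$ were a constant $r$ and that $n^t$ had covariance $\Sigma$. Set $\tau_j=v_j^\top\Sigma v_j$. Stationarity in (2) would give $\mathbb E u_j^2=b_j\tau_j/h_j(r)$, so the bulk would carry the mass
$$P(r)=\sum_{j\in\mathcal B}\frac{b_j\tau_j}{h_j(r)}=\sum_{j\in\mathcal B}\frac{\lambda_j\tau_j}{(\lambda_j+\eta r)\big((2-\eta\lambda_j)r-\lambda_j^2\big)}.\tag{3}$$
A sustained oscillation along $v_1$ requires $r=R_1$. Since $u^t$ is a unit vector, it also requires $P(R_1)<1$.

We therefore define the *noise index* and the predicted alignment by
$$\Theta(s)=P(R(s)),\qquad \Theta=\Theta(\lambda_1),\qquad p_*=(1-\Theta)_+ .$$
If $\Theta\le1$, let $r_*=R_1$. Otherwise, let $r_*>R_1$ be the unique solution of $P(r_*)=1$. For $j\in\mathcal B$, let $\pi_j=b_j\tau_j/h_j(r_*)$. These numbers sum to $1-p_*$.

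### B. A Valley of Minimizers

The sharpness of a quadratic is fixed. To let it vary, we add a parameter $z\in\mathbb R$. Keep $\lambda_2,\dots,\lambda_d$, take $L>2\lambda_2$, and set
$$F(w,z)=\frac12\sum_{j\ge2}\lambda_jw_j^2+\lambda_2w_1^2+\big(S(z)-2\lambda_2\big)\big(1-e^{-w_1^2/2}\big),\tag{4}$$
where
$$S(z)=2\lambda_2+\frac{L-2\lambda_2}{1+e^{-z}}.$$
This loss has a globally Lipschitz gradient. Its minimizers are the points $(0,z)$, and the top Hessian eigenvalue at $(0,z)$ is $S(z)\in(2\lambda_2,L)$. We run (1) on the pair $(w,z)$, with $k=1$ and $\mathcal B=\{2,\dots,d\}$.

The function $\Theta(s)$ is strictly decreasing unless it is identically zero. If it crosses one in $(2\lambda_2,L)$, we call the crossing point the *floor* $\lambda_c$.

## V. Threshold Analysis

We write $\mathbb E_t$ for expectation given the past before $n^t$ is drawn. Matrix norms are operator norms.

**Assumption 1 (Curvature and step size).** The eigenvalues $\lambda_j$ lie in $[\mu,L]$, where $\mu>0$ and $0<\eta L<2$.

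**Assumption 2 (Well-spread noise).** Given the past, the coordinates $n_l^t$ are independent and centered, with covariance $\Sigma_t$. There are a fixed diagonal matrix $\Sigma\succeq0$ and numbers $M,\varepsilon$ such that
$$\operatorname{tr}\Sigma\le M,\qquad k\|\Sigma\|\le\varepsilon,$$
$$\operatorname{tr}|\Sigma_t-\Sigma|\le\varepsilon(1+r_t)^2,\qquad \sum_l\mathbb E_t(n_l^t)^4\le\varepsilon(1+r_t)^4 .$$

A small $\varepsilon$ does not make the total noise small. It says that the noise is spread out and depends only weakly on the iterate.

Throughout, $c,C>0$ denote constants that may change between occurrences. Unless stated otherwise, they depend only on $(\mu,L,\eta,M)$, and in particular not on $d$, $N$, $\rho$ or $T$. Every theorem assumes $\varepsilon\le c$. Proofs are in the Appendix. We begin by checking Assumption 2.

**Lemma 1 (Admissible noise).** *Let $F$ be the quadratic under Assumption 1, or the loss (4) with $d+1$ in place of $d$ below. In each of the following cases, suppose that $\sigma^2\le M\rho^2$. Then Assumption 2 holds with $\Sigma=\sigma^2I/(\rho^2d)$.*

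1. *The aggregated errors $\rho n^t$ are independent $\mathcal N(0,\sigma^2I/d)$ vectors. Here $\varepsilon=Ck/d$.*
2. *$Q$ is dithered quantization, $q=d/(12a^2)\le N$ and $\sigma^2=q\sigma_g^2/N$. Here $\varepsilon=C(k/d+q/N)$.*
3. *$Q$ is stochastic quantization, $\zeta_i\in\{\pm\sigma_g/\sqrt d\}^d$, $q=\sqrt d/a-1\in[1,N]$ and $\sigma^2=q\sigma_g^2/N$. Here $\varepsilon=C(k/d+\sqrt{q/N})$.*

For a process $X_t$, write $\overline X=\frac1T\sum_{t<T}\mathbb EX_t$. Put $\varepsilon_T=\varepsilon+(1+r_0)^4/T$.

**Theorem 1 (Limit on alignment).** *For the quadratic loss under Assumptions 1–2, every initialization and every $T\ge1$ satisfy*
$$\overline p\le(1-\Theta)_++C\sqrt{\varepsilon_T}.\tag{5}$$
*If $\Theta>1$, then moreover*
$$\overline p\le\frac{C\varepsilon_T}{\Theta-1},\qquad\sum_{j\in\mathcal B}\Big|\overline{u_j^2}-\pi_j\Big|\le C\sqrt{\varepsilon_T}.\tag{6}$$

**Theorem 2 (The limit is attained).** *For the quadratic loss under Assumptions 1–2, let $k=1$ and $\Theta<1$, and put $\pi_1=1-\Theta$. Allow the constants to depend also on $1-\Theta$. If*
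$$\sum_{j=1}^d\Big(\frac{\lambda_j|w_j^0|}{\eta\rho}-r_*\sqrt{\pi_j}\Big)^2\le c,\tag{7}$$
*then for every $t$,*
$$\mathbb E\big|p_t-(1-\Theta)\big|\le C\big(e^{-ct}+\sqrt\varepsilon+t\varepsilon\big).$$

**Theorem 3 (Sharpness floor).** *Consider the loss (4) under Assumptions 1–2, with $\rho\le c$. Allow the constants to depend also on $|\Theta(S(z^0))-1|$.*

*(a) Suppose $\Theta(S(z^0))>1$. With $C$ depending also on an upper bound for $r_0$, every $T$ satisfies*
$$\mathbb E\max_{t\le T}|S(z^t)-S(z^0)|\le C\big(\rho^2+\rho\sqrt{\varepsilon T}\big).$$

*(b) Suppose $\Theta(S(z^0))<1$. Fix $T_0>0$, on which the constants may depend, and let $w^0$ satisfy (7) with $\lambda_1=S(z^0)$. Let $\bar z$ solve*
$$\bar z'=-f(\bar z),\qquad \bar z(0)=z^0,\qquad f(z)=\frac{2\eta S'(z)}{(2-\eta S(z))^2}\big(1-\Theta(S(z))\big)_+ .\tag{8}$$
*Then*
$$\mathbb E\max_{t\le T_0/\rho^2}\big|S(z^t)-S(\bar z(\rho^2t))\big|\le C\big(\rho+\varepsilon/\rho^2\big).$$

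**Remark 1.** Theorems 1 and 2 match for $1\ll T\ll1/\varepsilon$. For fixed $\Theta>1$ and $\varepsilon=O(k/d)$, the long-run alignment is $O(k/d)$, the same order as for a random direction. By (6), the perturbation then probes the bulk with weights $\pi_j$.

**Remark 2.** When the floor exists, a solution of (8) started above it has sharpness decreasing to $\lambda_c$. Without compression we may take $\Sigma=0$ and $\varepsilon=0$. Part (b) then shows that, for small $\rho$, the sharpness comes within any fixed distance of $2\lambda_2$ in $O(\rho^{-2})$ rounds.

If the same initialization lies below the floor of a compressed run, part (a) shows that a fixed decrease takes that run $\Omega(\varepsilon^{-1}\rho^{-2})$ rounds. For Gaussian noise, or dithering with $q/N\le1/d$, this is a slowdown by a factor $\Omega(d)$.

**Remark 3.** Both runs in Remark 2 have $\mathbb E\|\nabla F\|^2=O(\rho^2)$ in every round, by Lemma 2 below. Both also have $\theta=0$. A stationarity bound of this order and a perfect perturbation angle therefore do not distinguish them.

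## VI. A Closed-Form Example

For the isotropic noise of Lemma 1, formula (3) gives
$$\lim_{\eta\to0}\Theta=\frac{\sigma^2}{\rho^2d}\sum_{j\in\mathcal B}\frac1{\lambda_1^2-\lambda_j^2}.$$
This lies between $1-k/d$ and $4/3$ times $\sigma^2/(\rho\lambda_1)^2$. For small steps, the threshold is therefore at $q\sigma_g^2/N\asymp\rho^2\lambda_1^2$, and reducing the step size does not remove it. Since our constants depend on $\eta$, these statements take $\varepsilon\to0$ before $\eta\to0$.

If all bulk eigenvalues equal $\lambda$, the same limits give
$$p_*=\Big(1-\frac{q\sigma_g^2}{N\rho^2(\lambda_1^2-\lambda^2)}\Big)_+,\qquad \lambda_c=\sqrt{\lambda^2+\frac{q\sigma_g^2}{N\rho^2}},$$
where the second formula applies when its value lies in $(2\lambda,L)$. Compression and heterogeneity enter through the product $q\sigma_g^2$. For dithering with $\lambda_c\gg\lambda$, removing one bit per coordinate approximately doubles the floor.

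## VII. Conclusion

In the models studied here, a perfect estimate of the global perturbation does not undo the effect of compression. Alignment with the sharp directions is limited by $(1-\Theta)_+$, and on an explicit loss this limit produces a floor on sharpness.

Attainment is proved only locally and over finite horizons. We do not prove that every initialization reaches the aligned state. We also make no claim about test error, multiple local steps, biased compressors, error feedback, or perturbations built from Hessian information.

## Appendix: Threshold Analysis

### A. Technical Preliminaries

**Additional notation.** Let $e=r-r_*$, $\kappa_j=1-m_j^2$ and $\gamma_0=\max\{|1-\eta\mu|,|1-\eta L|\}<1$. Then $\kappa_j\ge1-\gamma_0^2$. We often omit the round index, and a superscript $+$ denotes the next round. We write $\|X\|_{L^s}=(\mathbb E\|X\|^s)^{1/s}$.

Since $h_j(R_j)=0$ and $h_j'(R_j)=2b_j$,
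$$h_j(r)=2b_j(r-R_j)+\kappa_j(r-R_j)^2.\tag{9}$$
For $j\in\mathcal B$, the inequality $\lambda_j\le\lambda_1/2$ gives $m_j\ge1-\eta L/2>0$ and
$$R_j\le b_j/m_j\le R_1/2\le r_*/2.\tag{10}$$
Thus on $[R_1,\infty)$ each bulk $h_j$ is increasing and at least $b_jr$. On this interval, $P$ is nonincreasing (strictly so unless it is zero), is $C$-Lipschitz, and satisfies $P(r)\le M/r$. Hence $r_*$ is well defined and $c\le r_*\le C$. If $\Theta>1$, then
$$r_*-R_1\ge c(\Theta-1).\tag{11}$$

For $j\in\mathcal B$, define a linear reference process driven by the actual noise:
$$y_j^{t+1}=A_jy_j^t-\frac{\lambda_j}{r_*}\nu_j^t,\qquad A_j=m_j-\frac{b_j}{r_*}\in[0,\gamma_0].\tag{12}$$
Take $y_j^0=\pm\sqrt{\pi_j}$, with the sign of $w_j^0$ (either sign if $w_j^0=0$). For deterministic weights $|\alpha_j|\le C$, put
$$Z_t^\alpha=\sum_{j\in\mathcal B}\alpha_j\big((y_j^t)^2-\pi_j\big).$$
We write $Z_t$ when all weights equal one.

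**Lemma 2 (Moments and concentration).** *Let $\gamma_1=(1+\gamma_0)/2$ and $G_t=1+\gamma_1^tr_0$. For either loss, if $\varepsilon\le c$, then*
$$\|r_t\|_{L^4}+\|y^t\|_{L^4}\le CG_t,\qquad\|Z_t^\alpha\|_{L^2}\le C\sqrt\varepsilon\,G_t^2.$$

*Proof.* For a symmetric matrix $K$, conditional independence gives
$$\operatorname{Var}_t(n^\top Kn)=\sum_lK_{ll}^2\operatorname{Var}_t(n_l^2)+2\sum_{l\ne l'}K_{ll'}^2\,\mathbb E_tn_l^2\,\mathbb E_tn_{l'}^2\le3\|K\|^2\sum_l\mathbb E_tn_l^4.\tag{13}$$
Taking $K=I$ and using Assumption 2 yields $\|n^t\|_{L^4}\le C+C\varepsilon^{1/4}\|r_t\|_{L^4}$.

For both losses, $\partial_{w_j}F$ equals $w_j$ times a number in $[\mu,L]$, and $\mu\|w\|\le\|\nabla F\|\le C\|w\|$. Consequently,
$$\|w^{t+1}\|\le\gamma_0\|w^t\|+\eta\rho(L+\|n^t\|).$$
For small $\varepsilon$, this gives $\|w^{t+1}\|_{L^4}\le\gamma_1\|w^t\|_{L^4}+C\rho$. The bounds on $r_t$ and $y^t$ follow, the latter from (12) and $G_s\le\gamma_1^{s-t}G_t$ for $s\le t$.

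Since $\pi_j=A_j^2\pi_j+b_j\tau_j/r_*^2$,
$$(y_j^+)^2-\pi_j=A_j^2(y_j^2-\pi_j)-\frac{2A_j\lambda_j}{r_*}y_j\nu_j+\frac{b_j}{r_*^2}(\nu_j^2-\tau_j).\tag{14}$$
Unrolling (14) expresses $Z_t^\alpha$ as a sum over $s<t$ of terms
$$\langle K_1y^s,n^s\rangle+(n^s)^\top K_2n^s-\operatorname{tr}(K_2\Sigma),$$
where $K_1,K_2$ are deterministic with norms at most $C\gamma_0^{2(t-1-s)}$. We have $\|\Sigma_s\|\le2\varepsilon(1+r_s)^2$. Together with (13), Assumption 2 and the fourth-moment bounds, this shows that each term has $L^2$ norm at most $C\gamma_0^{2(t-1-s)}\sqrt\varepsilon\,G_s^2$. Summing over $s$ completes the proof. ∎

**Lemma 3 (Bulk dissipation).** *For $j\in\mathcal B$, put $\delta_j=u_j-y_j$, $D_j=ru_j-r_*y_j$ and*
$$J_j=\Big(r+r_*-\frac{b_j}{m_j}\Big)\delta_j^2+\frac{\kappa_j}{m_jb_j}D_j^2 .$$
*Then, on every sample path,*
$$\frac{(D_j^+)^2-D_j^2}{m_jb_j}=-e(u_j^2-y_j^2)-J_j,\tag{15}$$
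$$J_j\ge\frac{r_*}2\delta_j^2,\qquad\kappa_je^2u_j^2\le h_j'(r_*)J_j.\tag{16}$$

*Proof.* Omit $j$. The noise cancels between (2) and (12), so $D^+=mD-b\delta$. Also,
$$2D\delta=(r+r_*)\delta^2+e(u^2-y^2).$$
Expanding $(D^+)^2$ gives (15). By (10), $J\ge\frac{r_*}2\delta^2+\frac\kappa{mb}D^2$. Since $eu=D-r_*\delta$, Cauchy–Schwarz gives
$$\kappa e^2u^2\le(mb+2\kappa r_*)J.$$
Finally, $h'(r_*)=2mb+2\kappa r_*$. ∎

**Lemma 4 (Local contraction).** *Let $k=1$ and $p_*>0$, and allow constants to depend on a lower bound for $p_*$. Define*
$$\Phi(x)=(I-\eta H)x-\frac{H^2x}{\|x\|},\quad A=I-\eta H-\frac{H^2}{r_*},\quad|D|_*^2=\frac{D_1^2}{b_1}+\sum_{j\ge2}\frac{D_j^2}{m_jb_j}.$$
*Let $x=ru$ with $r\geq0$ and $\|u\|=1$, and let $y\in\mathbb R^d$ have $y_1^2=p_*$. Put $X=|x-r_*y|_*$ and $Z=\|y\|^2-1$. There is $c_1>0$ such that $X,|Z|\le c_1$ implies $r\ge r_*/2$ and*
$$|e|+\|u-y\|\le C(X+|Z|),\qquad|\Phi(x)-r_*Ay|_*\le(1-c)X+C|Z|.$$

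*Proof.* Put $\delta=u-y$ and $D=x-r_*y=r_*\delta+eu$. We have $|e|\le\|D\|+r_*|Z|$. This gives the first inequality and, for small $c_1$, the lower bound on $r$.

Since $b_1=(1+m_1)r_*$, the first coordinate of $\Phi(x)-r_*Ay$ is $m_1eu_1-r_*\delta_1$. Direct expansion gives
$$\frac{(m_1eu_1-r_*\delta_1)^2-D_1^2}{b_1}=-e(u_1^2-y_1^2)-e\delta_1^2-\frac{\kappa_1}{b_1}e^2u_1^2 .$$
Adding the algebraic identity (15) over the bulk, we obtain
$$|\Phi(x)-r_*Ay|_*^2-X^2=eZ-e\delta_1^2-J',\qquad J'=\frac{\kappa_1}{b_1}e^2u_1^2+\sum_{j\ge2}J_j.$$
By (16), $J'\ge c(e^2+\|\delta_{\mathcal B}\|^2)$.

For small $c_1$ we have $|u_1+y_1|\ge\sqrt{p_*}$. Using $\|u\|=1$,
$$\sqrt{p_*}\,|\delta_1|\le|u_1^2-y_1^2|\le|Z|+3\|\delta_{\mathcal B}\|.$$
It follows that $X^2\le C(J'+Z^2)$. Because $|e|\le Cc_1$, it also follows that $|e|\delta_1^2\le J'/4+Z^2$ when $c_1$ is small. Finally, $eZ\le J'/4+CZ^2$. The squared distance after the step is therefore at most $(1-c)X^2+CZ^2$. Take square roots. ∎

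### B. Proof of Lemma 1

In every case, $\operatorname{tr}\Sigma\le M$ and $k\|\Sigma\|\le Mk/d$. Case 1 follows from the Gaussian fourth moment.

For the other cases, let $g=\nabla F(w^t+\rho u^t)$. Then $\|g\|\le C\rho(1+r_t)$, and client $i$ quantizes $\zeta_i+g$.

In case 2, $\sum_i\zeta_i=0$ gives
$$\Sigma_t=\frac{q(\sigma_g^2+\|g\|^2)}{N\rho^2d}I .$$
Thus $\operatorname{tr}|\Sigma_t-\Sigma|\le C(q/N)(1+r_t)^2$. The fourth moment of a sum of independent centered uniform variables is at most three times its squared variance. Hence $\sum_l\mathbb E_tn_l^4\le3\|\Sigma_t\|\operatorname{tr}\Sigma_t$, which has the required size.

In case 3, each coordinate of $Q(\zeta_i)$ has variance $q\sigma_g^2/d$, which gives the stated $\Sigma$. We have $|\psi'|\le1$ almost everywhere and $\psi(s)\le s$. So the locally Lipschitz function $(s,\Delta)\mapsto\Delta^2\psi(|s|/\Delta)$ has partial derivatives bounded in absolute value by $\Delta$ and $3|s|$, respectively.

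Integrate along the segment from $\zeta_i$ to $\zeta_i+g$, and use $\|\cdot\|_1\le\sqrt d\|\cdot\|$. The total absolute change in the coordinate variances of client $i$ is at most $4(\sqrt d/a)(\sigma_g+\|g\|)\|g\|$. Since $\sqrt d/a\le2q$ and $q\sigma_g^2\le MN\rho^2$,
$$\operatorname{tr}|\Sigma_t-\Sigma|\le\frac{8q(\sigma_g+\|g\|)\|g\|}{N\rho^2}\le C\sqrt{q/N}\,(1+r_t)^2 .$$
Each client's contribution to $n_l$ is bounded by $\beta=(\sigma_g+\|g\|)/(aN\rho)$, and $\beta^2\le C(1+r_t)^2/N$. Therefore
$$\sum_l\mathbb E_tn_l^4\le(3\|\Sigma_t\|+\beta^2)\operatorname{tr}\Sigma_t\le C\big(k/d+\sqrt{q/N}\big)(1+r_t)^4.\qquad∎$$

### C. Proof of Theorem 1

We may assume $\varepsilon_T\le1$, since otherwise the claims hold by enlarging $C$. Then $\overline{G^4}\le C$. By Lemma 2, the time-averaged fourth moments of $r$ and $\|y\|$ are at most $C$, and $\overline{(Z^\alpha)^2}\le C\varepsilon$.

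**A global energy inequality.** Define
$$V=\sum_{j\in\mathcal B}\frac{D_j^2}{m_jb_j}+\sum_{j\in\mathcal O}\frac{x_j^2}{2b_j}.$$
For $j\in\mathcal O$, put
$$J_j=\Big[r_*-R_j+\frac{\kappa_j}{2b_j}(r-R_j)^2\Big]u_j^2\ge0 .$$
Equations (2) and (9) give
$$\frac{\mathbb E_t(x_j^+)^2-x_j^2}{2b_j}=-eu_j^2-J_j+\frac12\mathbb E_t\nu_j^2 .$$
By Assumption 2, $\sum_{j\in\mathcal O}\mathbb E_t\nu_j^2\le2\varepsilon(1+r)^2$.

Let $J=\sum_{j=1}^dJ_j$. Add (15) over the bulk, and use $\|u\|^2=1$ and $\|y\|^2=1-p_*+Z$. This gives
$$\mathbb E_tV^+-V\le-p_*e+eZ-J+\varepsilon(1+r)^2.\tag{17}$$
For $j\in\mathcal O$, we have $e^2\le2(r-R_j)^2+2r_*(r_*-R_j)$, so $J_j\ge ce^2u_j^2$. The same bound holds in the bulk by (16). Thus $J\ge ce^2$, and $eZ\le J/2+CZ^2$. Since $V\ge0$ and $V_0\le C(1+r_0)^2$, summing (17) yields
$$\tfrac12\overline J+p_*\overline e\le C\varepsilon_T.\tag{18}$$

**Case 1: $p_*\overline e\ge0$.** By (18), $\overline J\le C\varepsilon_T$. For any deterministic $|\alpha_j|\le1$,
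$$\Big|\sum_{j\in\mathcal B}\alpha_j(u_j^2-\pi_j)\Big|\le\|\delta_{\mathcal B}\|(1+\|y\|)+|Z^\alpha|.$$
By (16) and Cauchy–Schwarz, the average of the right side is at most $C\sqrt{\varepsilon_T}$. Taking $\alpha_j=1$ proves (5). Taking $\alpha_j=\operatorname{sign}(\overline{u_j^2}-\pi_j)$ proves the second bound in (6).

This case always applies when $\Theta>1$, because then $p_*=0$. The first bound in (6) follows from $J\ge(r_*-R_1)p$ and (11).

**Case 2: $p_*\overline e<0$.** Here $\overline e<0$, and we use a second energy,
$$U=\sum_{j\in\mathcal B}\frac1{h_j(r_*)}\Big[r_*^2y_j^2-x_j^2+h_j'(r_*)\frac{D_j^2}{m_jb_j}\Big].$$
The noise variances cancel in $r_*^2y_j^2-x_j^2$, whose conditional increment is $h_j(r)u_j^2-h_j(r_*)y_j^2$. Substitute $h_j(r)=h_j(r_*)+h_j'(r_*)e+\kappa_je^2$ and use (15). The conditional increment of the $j$th summand of $U$ is then
$$u_j^2-y_j^2+\alpha_jey_j^2+\frac{\kappa_je^2u_j^2-h_j'(r_*)J_j}{h_j(r_*)},\qquad\alpha_j=\frac{h_j'(r_*)}{h_j(r_*)}\in(0,C].$$
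The last term is nonpositive by (16). Hence
$$\mathbb E_tU^+-U\le p_*-p-Z+e\sum_{j\in\mathcal B}\alpha_j\pi_j+eZ^\alpha .$$
Lemma 2 gives $\mathbb E|U_t|\le C(1+r_0)^2$ for every $t$. Averaging over rounds, we obtain
$$\overline p\le p_*+\overline e\sum_{j\in\mathcal B}\alpha_j\pi_j+C\sqrt\varepsilon+\frac{C(1+r_0)^2}T .$$
Since $\overline e<0$, this proves (5). ∎

### D. Proof of Theorem 2

Extend the reference process by $y_1^t=(-1)^ty_1^0$, where $y_1^0=\pm\sqrt{p_*}$ has the sign of $w_1^0$. Then $\|y^t\|^2=1+Z_t$. Let $X_t=|x^t-r_*y^t|_*$. Condition (7) ensures $X_0\le c_1$ and $r_0\le C$.

The bulk noise cancels in $x^{t+1}-r_*y^{t+1}$, and $A$ acts as $-1$ on $v_1$. So whenever $X_t,|Z_t|\le c_1$, Lemma 4 gives
$$X_{t+1}\le(1-c)X_t+C(|Z_t|+|\nu_1^t|).\tag{19}$$
By Lemma 2 and Assumption 2, $\mathbb E[Z_s^2+(\nu_1^s)^2]\le C\varepsilon$ for every $s$.

Let $\mathcal G$ be the event that $|Z_s|+|\nu_1^s|\le c_2$ for all $s\le t$. If $c_2$ is small enough, induction in (19) shows that $X_s\le c_1$ on $\mathcal G$ for all $s\le t$. Unrolling (19) and applying a union bound give
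$$\mathbb E[X_t\mathbf 1_{\mathcal G}]\le C(e^{-ct}+\sqrt\varepsilon),\qquad\Pr(\mathcal G^c)\le C(t+1)\varepsilon .$$
On $\mathcal G$, Lemma 4 gives $|p_t-p_*|\le C(X_t+|Z_t|)$. Off $\mathcal G$, we use $|p_t-p_*|\le1$. ∎

### E. Proof of Theorem 3

For the loss (4),
$$\partial_{w_1}F=\ell w_1,\qquad \ell=2\lambda_2+(S(z)-2\lambda_2)e^{-w_1^2/2},\qquad\partial_zF=S'(z)\big(1-e^{-w_1^2/2}\big).$$
The function $\ell$ is globally Lipschitz and lies in $[2\lambda_2,S(z)]$. A tilde denotes evaluation at the perturbed point, so $|\tilde\ell-\ell|\le C\rho$. Since $|\partial_zF|\le C\min\{w_1^2,|w_1|\}$,
$$\frac{w_1}{\eta\rho}=\frac{ru_1}\ell,\qquad\tilde w_1=\rho u_1\Big(1+\frac{\eta r}\ell\Big),\qquad u_z^2\le Cu_1^2\min\{\rho r,1\}.\tag{20}$$
The bulk coordinates still obey (2). In both parts $r_0\le C$, so Lemma 2 gives $\mathbb E(\nu_1^t)^2+\mathbb E(n_z^t)^2\le C\varepsilon$.

**Part (a).** Define $r_*$ and the bulk reference process using $\lambda_1=S(z^0)$. Then $\|y\|^2=1+Z$. Let $t_*$ be the first round with $|z^t-z^0|>c_3$.

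Put $m=1-\eta\tilde\ell$, $b=\ell\tilde\ell$ and $\hat R=b/(1+m)$. By (11), for small $c_3$ and $\rho$ we have $\hat R\le r_*-c$ whenever $t<t_*$. The first coordinate satisfies
$$\frac{w_1^+}{\eta\rho}=\frac{(mr-b)u_1}\ell-\nu_1 .$$
Let $W=w_1^2/(2\eta^2\rho^2)$. The algebra of (9) gives
$$\mathbb E_tW^+-W=-\Big[\frac{\tilde\ell}\ell(r-\hat R)+\frac{1-m^2}{2\ell^2}(r-\hat R)^2\Big]u_1^2+\frac12\mathbb E_t\nu_1^2 .$$
Because $|\tilde\ell/\ell-1|\le C\rho$, the bracket is at least
$$e+(r_*-\hat R)+c(r-\hat R)^2-C\rho^2\ \ge\ e+c'(1+r^2)$$
for some constant $c'>0$.

Let $V=W+\sum_{j\in\mathcal B}D_j^2/(m_jb_j)$. Adding (15) gives, for $t<t_*$,
$$\mathbb E_tV^+-V\le eZ+eu_z^2-\sum_{j\in\mathcal B}J_j-c'(1+r^2)u_1^2+\varepsilon(1+r)^2 .$$
By (16) and (20),
$$|e|u_z^2\le C\rho(1+r^2)u_1^2,\qquad e^2\le C\Big[\sum_{j\in\mathcal B}J_j+(1+r^2)u_1^2\Big].$$
For small $\rho$, we can therefore absorb $eZ$ and $eu_z^2$:
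$$\mathbb E_tV^+-V\le-c(1+r^2)u_1^2+CZ^2+\varepsilon(1+r)^2 .$$
Summing up to $T\wedge t_*$ and applying Lemma 2 yields
$$\mathbb E\sum_{t<T\wedge t_*}(1+r_t^2)(u_1^t)^2\le C(1+\varepsilon T).$$

By (20), the drift of $z$ in one round has magnitude at most $C\rho^2(1+r^2)u_1^2$. Doob's inequality for its martingale part then gives
$$\mathbb E\max_{t\le T\wedge t_*}|z^t-z^0|\le C\big(\rho^2+\rho^2\varepsilon T+\rho\sqrt{\varepsilon T}\big).$$
By Markov's inequality, a constant multiple of the same expression bounds $\Pr(t_*\le T)$. Since $S$ is bounded and Lipschitz, part (a) follows when $\rho^2\varepsilon T\le1$. Otherwise it follows from the boundedness of $S$.

**Part (b).** Put $T=\lfloor T_0/\rho^2\rfloor$, $\bar z_t=\bar z(\rho^2t)$ and $s_t=S(\bar z_t)$. Let $H_t$ have eigenvalues $s_t,\lambda_2,\dots,\lambda_d$. Attach the index $t$ to the objects $r_*,p_*,\pi,A,\Phi,|\cdot|_*$ built from $H_t$. They are all deterministic.

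The functions $f$ and $\Theta\circ S$ are Lipschitz, and $f\le C(1-\Theta\circ S)_+$. Grönwall's inequality gives $p_{*,t}\ge p_{*,0}e^{-CT_0}$. Hence Lemma 4 holds with the same constants for all $t\le T$. The quantities $H_t$, $r_{*,t}$, $\sqrt{p_{*,t}}$ and the weights of $|\cdot|_{*,t}$ change by $O(\rho^2)$ per round. So does $\pi_t$ in the $\ell_1$ norm.

Run (12) with these time-dependent coefficients, and set $y_1^t=\pm(-1)^t\sqrt{p_{*,t}}$, with initial signs as before. Let $Z_t=\|y^t\|^2-1$. Recursion (14) acquires only the extra term $\pi_{j,t}-\pi_{j,t+1}$. The proof of Lemma 2 therefore gives $\|Z_t\|_{L^2}\le C(\sqrt\varepsilon+\rho^2)$.

Define
$$x^t=\frac{H_tw^t}{\eta\rho},\qquad X_t=|x^t-r_{*,t}y^t|_{*,t},\qquad\omega_t=|z^t-\bar z_t|,$$
$$\Xi=\rho+\rho^2\sum_{t<T}(|Z_t|+|\nu_1^t|)+\rho\max_{t\le T}\Big|\sum_{s<t}n_z^s\Big| .$$
Then $\mathbb E\Xi\le C(\rho+\sqrt\varepsilon)$. Let $\mathcal G$ be the event that $\Xi\le c_2$ and $|Z_t|+|\nu_1^t|\le c_2$ for all $t\le T$. Markov's inequality and a union bound give
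$$\Pr(\mathcal G^c)\le C\big(\rho+\sqrt\varepsilon+\varepsilon/\rho^2\big).$$

Work on $\mathcal G$, and suppose that $X_t\le c_1$ for some $t<T$. Then $c\le\|x^t\|\le C$ and $\ell,\tilde\ell=s_t+O(\rho+\omega_t)$. The true scaled gradient is $(x^t,0)+O(\rho+\omega_t)$, so its direction is $(x^t/\|x^t\|,0)+O(\rho+\omega_t)$. It follows that
$$\frac{H_tw^{t+1}}{\eta\rho}=\Phi_t(x^t)-H_t\nu^t+O(\rho+\omega_t).$$
Apply Lemma 4. Passing from index $t$ to $t+1$ costs a further $O(\rho^2)$, because $\|y^{t+1}\|$ and $|\nu_1^t|$ are bounded on $\mathcal G$. We obtain
$$X_{t+1}\le(1-c)X_t+C(|Z_t|+|\nu_1^t|+\rho+\omega_t).\tag{21}$$
Next, use (20), the first inequality of Lemma 4, and the identity $1+\eta R(s)/s=2/(2-\eta s)$. They give
$$z^{t+1}-z^t=-\rho^2f(\bar z_t)-\eta\rho n_z^t+O\big(\rho^2(X_t+|Z_t|+\rho+\omega_t)\big),\tag{22}$$
whereas $\bar z_{t+1}-\bar z_t=-\rho^2f(\bar z_t)+O(\rho^4)$.

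We now show by induction that $X_t\le c_1$ for all $t\le T$. This holds at $t=0$ by (7). Suppose it holds through round $t<T$. Summing (21) bounds the partial sums of $X$. Substituting these bounds into the sum of (22) gives
$$\omega_{s+1}\le C\Xi+C\rho^2\sum_{s'\le s}\omega_{s'}\qquad(s\le t).$$
The discrete Grönwall inequality yields $\omega_s\le C\Xi$ for $s\le t+1$. Then (21) gives $X_{t+1}\le(1-c)c_1+Cc_2\le c_1$, provided $c_2$ is small.

Thus $\max_{t\le T}\omega_t\le C\Xi$ on $\mathcal G$. Since $S$ is bounded and Lipschitz,
$$\mathbb E\max_{t\le T}|S(z^t)-s_t|\le C\,\mathbb E\Xi+C\Pr(\mathcal G^c)\le C\big(\rho+\varepsilon/\rho^2\big),$$
where the last step uses $2\sqrt\varepsilon\le\rho^2+\varepsilon/\rho^2$. ∎
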